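\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Pj}{\mathrm{P}_{\mathrm{j}}}
\newcommand{\Pjs}{\mathrm{P}_{\mathrm{js}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\enc}{\mathsf{e}}
\newcommand{\dec}{\mathsf{d}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Finite-Length Bounds for Joint Source-Channel Coding with Markovian Source and Conditional Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short self-contained proof of the finite-length bounds of Yaguchi and Hayashi for sending an irreducible Markov source over a conditional additive channel, where the alphabets are finite and the noise and the channel state form an irreducible non-hidden Markov chain. The converse consists of one counting step and two uses of H\"older's inequality. It removes a factor $2$ from their converse bounds, whose misprinted constant terms we correct. The bounds match in the moderate deviation regime. When the chain is strongly non-hidden or the state is absent, they also match in the large deviation regime between the critical rate and capacity.
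\end{abstract}

\begin{IEEEkeywords}
Joint source-channel coding, Markov chain, H\"older's inequality, finite-length analysis, large deviation, moderate deviation
\end{IEEEkeywords}

\section{Introduction}

The minimum error probability of a code of given length can rarely be computed, so one works with upper and lower bounds. Such bounds are most useful when they are cheap to evaluate and agree asymptotically. This paper concerns bounds of this kind in joint source-channel coding, where the message need not be uniform.

For memoryless systems, the error exponent was studied by Gallager \cite[Problem 5.16]{Gal} and Csisz\'ar \cite{Csis}. For a Markov source and additive Markov noise, the paper \cite{ZAC} treated the error exponent and the paper \cite{TWH} treated moderate deviations. Hayashi and Watanabe \cite{HW} gave finite-length bounds in terms of Perron--Frobenius eigenvalues for conditional additive channels, in which the receiver observes a state correlated with the noise. Yaguchi and Hayashi \cite{YH} extended these bounds to joint source-channel coding under two assumptions on the noise (Assumptions 1 and 2 below), and deduced large and moderate deviation theorems. Their proof, which follows the method of \cite{HW}, is the only earlier proof of these bounds that we know.

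We reprove all nine theorems of \cite{YH}, with the constant terms of two of them corrected as explained in Remark \ref{R:const}. The simplification has two parts, which are shown in Table \ref{T1}.

The main one is the converse. For each state, a code can decode correctly at most as many pairs of message and noise as there are channel inputs. We split a moment of a likelihood ratio over the events of correct and incorrect decoding, and apply H\"older's inequality to each part. This is the entire single-shot converse (Lemma \ref{L:conv}). It needs no information spectrum bound, tilted source, tilted channel or threshold, and the resulting bound is stronger. The other part is the direct bound, where a single union bound serves both assumptions. The passage to Markov chains is the same eigenvector estimate as in \cite{HW}, and we include its proof.

\begin{table}[htbp]
\caption{Comparison of the two proofs}\label{T1}
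\centering
\begin{tabular}{|l|p{7.4cm}|p{5cm}|}
\hline
 & The paper \cite{YH} & This paper \\ \hline
Converse & Information spectrum converse, its additive form, tilted source and channel, monotonicity of R\'enyi divergence, Chernoff bound, choice of threshold (Lemmas 6--8) & Counting and H\"older's inequality (Lemma \ref{L:conv}) \\ \hline
Direct & Separate analyses of two decoders, each specialized to additive noise (Proposition 6, Lemmas 1--3 and 5) & One decoder and one union bound (Lemma \ref{L:dir}) \\ \hline
Markov estimates & Quoted from \cite{HW} (Propositions 3--5) & Proved (Lemmas \ref{L:PF} and \ref{L:Markov}) \\ \hline
\end{tabular}
\end{table}

The tools are classical. Treating an additive channel as source coding of its noise goes back to Wyner \cite{Wyn} and is used in \cite{HW}. Our direct part is Gallager's argument for source coding with side information \cite{Gal2}, applied to the pair of message and noise; its counting step also appears in \cite{Ari}. Bounding a probability from below by H\"older's inequality is the Paley--Zygmund method, which is used for sharp exponents in, e.g., \cite[Section 2.2]{JW}. Our use of it on the error event is equivalent to the R\'enyi divergence step of \cite{HW,YH}. Our use of it on the event of correct decoding, which replaces the rest of their converse, is in the spirit of Arimoto's converse \cite{Arim}. Related arguments in hypothesis testing are the Hellinger converse, which makes a two-term split with a single R\'enyi order (see \cite[Table II]{BVE}), and the comparison through an intermediate distribution in \cite[Lemma 5]{YCDPP}.

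Sections \ref{S2} and \ref{S3} set up the information measures and the functions built from them. Section \ref{S4} proves the two single-shot lemmas. Section \ref{S5} derives the results listed in Table \ref{T2}.

\begin{table}[htbp]
\caption{Results and their counterparts in \cite{YH}}\label{T2}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & This paper & The paper \cite{YH} \\ \hline
Finite length, direct & Theorem \ref{Th:fd} & Theorems 1 and 3 \\ \hline
Finite length, converse & Theorem \ref{Th:fc} & Theorems 2 and 4 (see Remark \ref{R:const}) \\ \hline
Large deviation & Theorems \ref{Th:ld} and \ref{Th:lc}, Corollary \ref{C:exact} & Theorems 5--8, Corollary 2 \\ \hline
Moderate deviation & Theorem \ref{Th:md} & Theorem 9 \\ \hline
\end{tabular}
\end{table}

\section{Information Measures for two terminals}\label{S2}

All alphabets are finite and logarithms are natural. We put $0^t:=0$ for every real $t$, so that sums run over supports.

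\subsection{Information measures for single-shot setting}

Given a distribution $P_{XZ}$, a real number $t$ and $\eta<1$, let
\begin{gather}
g_\eta(z):=\Big(\sum_x P_{XZ}(x,z)^{1-\eta}\Big)^{\frac1{1-\eta}},\qquad
A_\eta:=\sum_z g_\eta(z),\qquad Q_\eta:=\frac{g_\eta}{A_\eta},\\
h_\eta(t):=\log\sum_{x,z}P_{XZ}(x,z)^{1-t}Q_\eta(z)^t .
\end{gather}
Then $h_\eta(t)/t$ is the two-parameter conditional R\'enyi entropy $H_{1-t,1-\eta}(X|Z)$ of \cite{HW}. The choice $\eta=0$, for which $Q_0=P_Z$, gives the lower type $H^{\downarrow}_{1-t}(X|Z)$. The choice $\eta=t$ gives the upper type $H^{\uparrow}_{1-t}(X|Z)$. As a cumulant generating function, $h_\eta$ is convex and vanishes at $0$.

For $t<1$ and a distribution $Q$ that is positive on the support of $P_Z$, we have
\begin{equation}\label{eq:opt}
\sum_{x,z}P_{XZ}(x,z)^{1-t}Q(z)^t=A_t^{1-t}\sum_z Q_t(z)^{1-t}Q(z)^t .
\end{equation}
By Jensen's inequality, the last sum is at most $1$ for $0\le t<1$ and at least $1$ for $t<0$. It equals $1$ for $Q=Q_t$. Hence
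\begin{equation}\label{eq:up}
h_t(t)=(1-t)\log A_t\quad(t<1),\qquad h_\eta(t)\le h_t(t)\quad(0\le t<1).
\end{equation}

\subsection{Information measures for transition matrix}

We use the Perron--Frobenius theorem \cite[Theorem 8.4.4]{HJ}: the spectral radius $\lambda(T)$ of an irreducible nonnegative matrix $T$ is a positive, algebraically simple eigenvalue, and there is a positive vector $v$ with $\sum_b v(b)T(b|b')=\lambda(T)v(b')$. We normalize it by $\min_b v(b)=1$. Since the eigenvalue is simple, the implicit function theorem shows that $\lambda(T)$ is analytic and $v$ is continuous in the entries of $T$. For a nonzero vector $w\ge0$, let
\begin{equation}
\overline c(T,w):=\log (v\cdot w),\qquad
\underline c(T,w):=\log (v\cdot w)-\log\max_b v(b).
\end{equation}

\begin{lemma}\label{L:PF}
For such $T$ and $w$ and every $n\ge1$,
\begin{equation}
\underline c(T,w)\le
\log\sum_{b_1,\dots,b_n}w(b_1)\prod_{i=2}^nT(b_i|b_{i-1})-(n-1)\log\lambda(T)
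\le\overline c(T,w).
\end{equation}
\end{lemma}

\begin{proof}
Multiplying each term by $v(b_n)\in[1,\max_b v(b)]$ turns the sum into $\lambda(T)^{n-1}\,v\cdot w$.
\end{proof}

Let $(X^n,Z^n)$ be a Markov chain with an irreducible transition matrix $W$ on $\cX\times\cZ$ and any initial distribution $P_{X_1Z_1}$. The two assumptions of \cite{HW,YH} concern the sum
\begin{equation}\label{eq:Wt}
\sum_x W(x,z|x',z')^{1-\eta}.
\end{equation}

\begin{definition}[Assumption 1]
$W$ is non-hidden, that is, \eqref{eq:Wt} does not depend on $x'$ for $\eta=0$.
\end{definition}

\begin{definition}[Assumption 2]
Either $|\cZ|=1$, or $W$ is strongly non-hidden, that is, \eqref{eq:Wt} does not depend on $x'$ for any $\eta<0$.
\end{definition}

Since \eqref{eq:Wt} is analytic in $\eta$, the strongly non-hidden condition extends to all real $\eta$. In particular, Assumption 2 implies Assumption 1. We call $\eta$ \emph{admissible} if $\eta=0$ and Assumption 1 holds, or if $\eta<1$ and Assumption 2 holds.

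Let $\eta$ be admissible. If $|\cZ|=1$, put $K_\eta:=1$ and $w_\eta:=1$. Otherwise, put
\begin{equation}
K_\eta(z|z'):=\Big(\sum_x W(x,z|x',z')^{1-\eta}\Big)^{\frac1{1-\eta}},\qquad
w_\eta(z):=\Big(\sum_x P_{X_1Z_1}(x,z)^{1-\eta}\Big)^{\frac1{1-\eta}}.
\end{equation}
In both cases, define
\begin{align}
T_{t,\eta}(x,z|x',z')&:=W(x,z|x',z')^{1-t}K_\eta(z|z')^t,\\
w_{t,\eta}(x,z)&:=P_{X_1Z_1}(x,z)^{1-t}w_\eta(z)^t .
\end{align}
The matrices $K_\eta$ and $T_{t,\eta}$ are irreducible because $W$ is. Thus we can set
\begin{align}
h^W_\eta(t)&:=\log\lambda(T_{t,\eta})-t\log\lambda(K_\eta),\\
\overline\zeta_W(t,\eta)&:=\overline c(T_{t,\eta},w_{t,\eta})
-\min\{t\,\underline c(K_\eta,w_\eta),\,t\,\overline c(K_\eta,w_\eta)\},\\
\underline\zeta_W(t,\eta)&:=\underline c(T_{t,\eta},w_{t,\eta})
-\max\{t\,\underline c(K_\eta,w_\eta),\,t\,\overline c(K_\eta,w_\eta)\}.
\end{align}
Under Assumption 2 and for $t<1$, we also set $\xi_W(t):=\overline\zeta_W(t,t)$ if $|\cZ|=1$, and $\xi_W(t):=(1-t)\,\overline c(K_t,w_t)$ otherwise.

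\begin{lemma}\label{L:Markov}
Let $h^{(n)}_\eta$ be the function $h_\eta$ of $P_{X^nZ^n}$. For admissible $\eta$ and real $t$,
\begin{equation}\label{eq:Markov}
\underline\zeta_W(t,\eta)\le h^{(n)}_\eta(t)-(n-1)h^W_\eta(t)\le\overline\zeta_W(t,\eta).
\end{equation}
Under Assumption 2 and for $\eta=t<1$, the upper bound may be replaced by $\xi_W(t)$.
\end{lemma}

\begin{proof}
Let $q(z^n):=w_\eta(z_1)\prod_{i=2}^nK_\eta(z_i|z_{i-1})$ and $B:=\sum_{z^n}q(z^n)$. If $|\cZ|>1$, summing $P_{X^nZ^n}^{1-\eta}$ over $x_n,\dots,x_1$ in this order gives $g_\eta=q$. So $Q_\eta=q/B$, which is also true if $|\cZ|=1$. Therefore
\[
h^{(n)}_\eta(t)=\log\sum_{x^n,z^n}P_{X^nZ^n}(x^n,z^n)^{1-t}q(z^n)^t-t\log B .
\]
Lemma \ref{L:PF} applies to the first sum with $(T_{t,\eta},w_{t,\eta})$ and to $B$ with $(K_\eta,w_\eta)$. This gives \eqref{eq:Markov}.

The last claim needs proof only for $|\cZ|>1$. In that case $h^{(n)}_t(t)=(1-t)\log B$ by \eqref{eq:up}. Lemma \ref{L:PF} identifies its growth rate $h^W_t(t)$ as $(1-t)\log\lambda(K_t)$ and bounds the remainder by $\xi_W(t)$.
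\end{proof}

The entropy rate and the varentropy rate are the derivatives
\begin{equation}
H^W(X|Z):=(h^W_0)'(0),\qquad V^W(X|Z):=(h^W_0)''(0).
\end{equation}

\begin{remark}\label{R:dict}
These are the quantities of \cite{YH}. The following check is needed only to compare statements.

If $\eta=0$ or $|\cZ|=1$, then $K_\eta$ is stochastic and $w_\eta$ is a distribution, so $\log\lambda$, $\underline c$ and $\overline c$ vanish for this pair. Then $h^W_\eta(t)=tH^{W,\downarrow}_{1-t}(X|Z)$, and $\underline\zeta_W,\overline\zeta_W$ are the constants $\underline\delta_W,\overline\delta_W$ of \cite{YH}. In the strongly non-hidden case, \cite{YH} uses the matrix on $\cZ$ obtained by summing $T_{t,\eta}$ over $x$. Its eigenvector $v$, viewed as a function of $(x,z)$, is that of $T_{t,\eta}$. So the eigenvalue and the constants are unchanged.

Finally, \cite{YH} defines $H^{W,\uparrow}_{1-t}(X|Z)$ as the maximum of $\frac1t\log\lambda(W^{1-t}G^t)$, with entrywise operations, over transition matrices $G$ on $\cZ$ that are positive wherever $K_0$ is. Apply \eqref{eq:opt} and Lemma \ref{L:PF} to a Markov distribution $Q$ with transition matrix $G$ and uniform initial distribution. They show that each such value is at most $h^W_t(t)/t$. Equality holds for $G(z|z')=v(z)K_t(z|z')/(\lambda(K_t)v(z'))$, where $v$ is the eigenvector of $K_t$, because $W^{1-t}G^t$ is then similar to $\lambda(K_t)^{-t}T_{t,t}$. Thus $h^W_t(t)=tH^{W,\uparrow}_{1-t}(X|Z)$, and hence $h^W_\eta(t)=tH^W_{1-t,1-\eta}(X|Z)$.
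\end{remark}

\section{Functions with three terminals}\label{S3}

\subsection{Functions for single shot setting}

Let $M$ be independent of $(X,Z)$, and write $P(m,x,z):=P_M(m)P_{XZ}(x,z)$. We define
\begin{equation}\label{eq:Lambda}
\Lambda_\eta(t):=\log\sum_{m,x,z}P(m,x,z)^{1-t}Q_\eta(z)^t
=\log\sum_mP_M(m)^{1-t}+h_\eta(t).
\end{equation}

\subsection{Functions for two transition matrices}

Let $W_s$ on $\cM$ and $W_c$ on $\cX\times\cZ$ be irreducible transition matrices. We treat $W_s$ as a matrix whose state alphabet is a singleton. From now on, the assumptions and admissibility refer to $W_c$. For $r\ge0$ and admissible $\eta$, define
\begin{equation}
U_\eta(t):=r\,h^{W_s}_0(t)+h^{W_c}_\eta(t),\qquad
U^\downarrow(t):=U_0(t),\qquad U^\uparrow(t):=U_t(t),
\end{equation}
where $U^\uparrow$ requires Assumption 2 and $t<1$. These functions are analytic and vanish at $0$. Lemma \ref{L:Markov} gives $h^W_\eta=\lim_n h^{(n)}_\eta/n$. Hence $U_\eta$ is convex on $\mathbb R$, and under Assumption 2, \eqref{eq:up} yields
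\begin{equation}\label{eq:env}
U^\uparrow(t)=\max_{\eta<1}U_\eta(t)\qquad(0\le t<1).
\end{equation}
In particular, $U^\uparrow$ is convex on $[0,1)$.

\section{Single shot setting}\label{S4}

\subsection{Problem formulation}

Let $\cX$ be a finite abelian group and $R:=\log|\cX|$. A code is a pair of maps $\enc:\cM\to\cX$ and $\dec:\cX\times\cZ\to\cM$. The conditional additive channel delivers $(\enc(M)+X,Z)$ to the decoder, where $(M,X,Z)$ has the distribution $P$. We write $\Pjs$ for the minimum of $\Pr\{\dec(\enc(M)+X,Z)\ne M\}$ over all codes.

\subsection{Direct part}

\begin{lemma}\label{L:dir}
We have
\begin{align}
\log\Pjs&\le\Lambda_0(s)-sR &&(0\le s\le1),\label{eq:d1}\\
\log\Pjs&\le\frac{\Lambda_s(s)-sR}{1-s} &&(0\le s\le\tfrac12).\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
Draw the codewords $\enc(m)$ independently and uniformly. On receiving $(y,z)$, the decoder maximizes $P(m',x',z)$ subject to $\enc(m')+x'=y$ and outputs $m'$.

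Fix $(m,x,z)$ in the support of $P$. An error requires a pair $(m',x')$ with $m'\ne m$ and $P(m',x',z)\ge P(m,x,z)$ to satisfy $\enc(m')+x'=\enc(m)+x$. Each such pair does so with probability $e^{-R}$. For any $\eta<1$, the number of such pairs is at most $\sum_{m',x'}(P(m',x',z)/P(m,x,z))^{1-\eta}$. Since $\min\{1,u\}\le u^\alpha$ for $u>0$ and $0\le\alpha\le1$, the union bound gives
\[
\Pjs\le e^{-\alpha R}\sum_z\Big(\sum_{m,x}P(m,x,z)^{1-\alpha(1-\eta)}\Big)\Big(\sum_{m,x}P(m,x,z)^{1-\eta}\Big)^{\alpha}.
\]
The choice $(\alpha,\eta)=(s,0)$ gives \eqref{eq:d1}. By \eqref{eq:up}, the choice $(\alpha,\eta)=(\frac s{1-s},s)$ gives \eqref{eq:d2}.
\end{proof}

The proof uses only that $\enc(m)-\enc(m')$ is uniform for $m\ne m'$. So the encoder can be taken linear when $\cM$ and $\cX$ are vector spaces over the same finite field.

\subsection{Converse part}

\begin{lemma}\label{L:conv}
Let $\eta<1$ and $\Lambda:=\Lambda_\eta$. For all real $\theta<\rho<1$ and $s>0$,
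\begin{equation}\label{eq:key}
e^{\Lambda(\rho)}\le
\exp\Big(\frac{(1-\rho)\Lambda(\theta)+(\rho-\theta)R}{1-\theta}\Big)
+\Pjs^{\frac s{1+s}}\exp\Big(\frac{\Lambda((1+s)\rho)}{1+s}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $L:=Q_\eta(Z)/P(M,X,Z)$, so that $\E[L^t]=e^{\Lambda(t)}$. Take an optimal code, and let $\cC$ be the set of triples $(m,x,z)$ on which it decodes correctly. On $\cC$, the output $(\enc(m)+x,z)$ determines $m$, and hence $x$. So $\cC$ contains at most $|\cX|$ triples for each $z$, and
\[
\E[L1_\cC]\le\sum_{(m,x,z)\in\cC}Q_\eta(z)\le e^R .
\]
Since $\rho=\frac{1-\rho}{1-\theta}\cdot\theta+\frac{\rho-\theta}{1-\theta}\cdot1$, H\"older's inequality gives
\[
\E[L^\rho1_\cC]\le\E[L^\theta]^{\frac{1-\rho}{1-\theta}}\,\E[L1_\cC]^{\frac{\rho-\theta}{1-\theta}},
\qquad
\E[L^\rho1_{\cC^c}]\le\Pjs^{\frac s{1+s}}\,\E[L^{(1+s)\rho}]^{\frac1{1+s}}.
\]
Adding the two inequalities proves \eqref{eq:key}.
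\end{proof}

\section{$n$-fold Markovian conditional additive channel}\label{S5}

\subsection{Formulation}

The message $M^k$ and the pair $(X^n,Z^n)$ are independent Markov chains with irreducible transition matrices $W_s$ and $W_c$ and arbitrary fixed initial distributions. The encoder maps $\cM^k$ to $\cX^n$, and the decoder receives $(\enc(M^k)+X^n,Z^n)$. Let $\Pj(k,n)$ be the minimum error probability. We keep $R=\log|\cX|$, so Section \ref{S4} applies with $nR$ in place of $R$.

\subsection{Finite-length bound}

In this subsection, $k\ge1$, $n\ge2$ and $r=\frac{k-1}{n-1}$. For admissible $\eta$, put
\begin{equation}
\underline\delta_\eta(t):=\underline\zeta_{W_s}(t,0)+\underline\zeta_{W_c}(t,\eta),\qquad
\overline\delta_\eta(t):=\overline\zeta_{W_s}(t,0)+\overline\zeta_{W_c}(t,\eta).
\end{equation}
These are continuous in $t$ and do not depend on $k$ or $n$. By \eqref{eq:Lambda} and Lemma \ref{L:Markov}, the function $\Lambda_\eta$ of $(M^k,X^n,Z^n)$ satisfies
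\begin{equation}\label{eq:sand}
\underline\delta_\eta(t)\le\Lambda_\eta(t)-(n-1)U_\eta(t)\le\overline\delta_\eta(t).
\end{equation}

\begin{theorem}[Direct bound]\label{Th:fd}
Under Assumption 1, for $0\le s\le1$,
\begin{equation}\label{eq:fd1}
\log\Pj(k,n)\le-nsR+(n-1)U^\downarrow(s)+\overline\delta_0(s).
\end{equation}
Under Assumption 2, for $0\le s\le\frac12$,
\begin{equation}\label{eq:fd2}
\log\Pj(k,n)\le\frac{-nsR+(n-1)U^\uparrow(s)+\xi_{W_s}(s)+\xi_{W_c}(s)}{1-s}.
\end{equation}
\end{theorem}

\begin{proof}
Insert \eqref{eq:sand} into \eqref{eq:d1}, and the last claim of Lemma \ref{L:Markov} into \eqref{eq:d2}.
\end{proof}

\begin{theorem}[Converse bound]\label{Th:fc}
Let $\eta=0$ under Assumption 1, or $\eta<1$ under Assumption 2. For real $\theta<\rho<1$ and $s>0$, put
\begin{align}
a&:=\frac{R-U_\eta(\theta)}{1-\theta},&
D&:=U_\eta(\rho)-U_\eta(\theta)-(\rho-\theta)a,\\
\delta_1&:=\underline\delta_\eta(\rho)-\frac{\overline\delta_\eta((1+s)\rho)}{1+s},&
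\delta_2&:=\frac{(1-\rho)\overline\delta_\eta(\theta)+(\rho-\theta)R}{1-\theta}-\underline\delta_\eta(\rho).
\end{align}
Then, whenever the argument of the last logarithm is positive,
\begin{equation}\label{eq:fc}
\log\Pj(k,n)\ge\frac{1+s}s\Big[(n-1)\Big(U_\eta(\rho)-\frac{U_\eta((1+s)\rho)}{1+s}\Big)+\delta_1
+\log\big(1-e^{-(n-1)D+\delta_2}\big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Divide \eqref{eq:key} by $e^{\Lambda(\rho)}$, and bound the two exponents on the right from above by \eqref{eq:sand}. Since $\frac{(1-\rho)U_\eta(\theta)+(\rho-\theta)R}{1-\theta}=U_\eta(\theta)+(\rho-\theta)a$, we get
\[
1\le e^{-(n-1)D+\delta_2}
+\Pj(k,n)^{\frac s{1+s}}\exp\Big[(n-1)\Big(\frac{U_\eta((1+s)\rho)}{1+s}-U_\eta(\rho)\Big)-\delta_1\Big].
\]
Solving for $\Pj(k,n)$ gives \eqref{eq:fc}.
\end{proof}

Both theorems involve only matrices of fixed size, so the number of operations needed to evaluate them does not grow with $k$ or $n$.

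\begin{remark}\label{R:rel}
The bound \eqref{eq:fd1} is \cite[Theorem 1]{YH}. The bound \eqref{eq:fd2} is \cite[Theorem 3]{YH} when $|\cZ|=1$. For $|\cZ|>1$, that theorem has $\overline c(K_s,w_s)$ in place of our $(1-s)\,\overline c(K_s,w_s)$. It follows from \eqref{eq:fd2} because $v\ge1$ and $w_s\ge P_{Z_1}$ imply $\overline c(K_s,w_s)\ge0$.

The numbers $\theta(a(R))$ and $a(R)$ of \cite{YH} are the solution $(\theta,a)$ of
\begin{equation}\label{eq:tangent}
U'(\theta)=a,\qquad U(\theta)+(1-\theta)a=R,
\end{equation}
with $U=U^\downarrow$ or $U=U^\uparrow$. Take this $\theta$ in \eqref{eq:fc}, with $\eta=0$ or $\eta=\theta$ respectively, and optimize over $s$ and $\rho$. This gives \cite[Theorems 2 and 4]{YH}, corrected as in Remark \ref{R:const}, with their term $\log(1-2e^{(\cdots)})$ improved to $\log(1-e^{(\cdots)})$.
\end{remark}

\begin{remark}\label{R:const}
Our $\delta_1$ and $\delta_2$ are the constants produced by the substitutions described in the proofs of \cite[Theorems 2 and 4]{YH}. The printed statements differ from them as follows. In Theorem 2 there, $\rho(a(R))$ stands for $\theta(a(R))$. In Theorem 4 there, $\delta_1$ lacks the source terms and the divisor $1+s$. In both theorems, the channel part of $\underline\delta_\eta(\rho)$ enters $\delta_2$ with the opposite sign. None of this affects the asymptotic results.

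Some correction is necessary. Let $k=n=2$, let the source consist of independent fair bits, and let $\cX=\mathbb Z_4$ and $|\cZ|=1$. Let $X_1=0$, $W_c(1|0)=1$, and let $W_c(\cdot|x')$ be uniform for $x'\ne0$. The noise is $(0,1)$ with probability one, so $\Pj(2,2)=0$. Here $U(t)=t\log2+\log\lambda_t$, where $\lambda_t^2=4^{t-1}(1+3\lambda_t)$ and so $\lambda_1>3$. The system \eqref{eq:tangent} is solvable, because $U(t)+(1-t)U'(t)$ increases from $\log2$ to $\log(2\lambda_1)$ on $(-\infty,1)$. As $\rho\to1$, the source and channel parts of $\underline\delta_\eta(\rho)$ tend to $\log 2$ and $-\log\lambda_1$. With the printed sign, $1-2e^{(\cdots)}$ then tends to $1-8/\lambda_1^2>0$, and both printed bounds would give $\Pj(2,2)>0$.
\end{remark}

\subsection{Large deviation bounds}

Now let $n\to\infty$ with $k/n\to r>0$, and define $U_\eta$, $U^\downarrow$ and $U^\uparrow$ with this limit $r$. The corresponding functions in Theorems \ref{Th:fd} and \ref{Th:fc} converge to them pointwise.

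\begin{theorem}[Direct bound]\label{Th:ld}
Under Assumption 1,
\begin{equation}
\liminf_{n\to\infty}-\frac1n\log\Pj(k,n)\ge\max_{0\le s\le1}\,[sR-U^\downarrow(s)].
\end{equation}
Under Assumption 2,
\begin{equation}
\liminf_{n\to\infty}-\frac1n\log\Pj(k,n)\ge\max_{0\le s\le1/2}\frac{sR-U^\uparrow(s)}{1-s}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $s$ in Theorem \ref{Th:fd}, divide by $-n$, and let $n\to\infty$.
\end{proof}

\begin{theorem}[Converse bound]\label{Th:lc}
Let $U=U^\downarrow$ under Assumption 1, or $U=U^\uparrow$ under Assumption 2. If $U'(0)<R<\lim_{t\uparrow1}U(t)$, then
\begin{equation}\label{eq:lc}
\limsup_{n\to\infty}-\frac1n\log\Pj(k,n)\le\max_{0\le t<1}\frac{tR-U(t)}{1-t}=\theta a-U(\theta),
\end{equation}
where the maximizer $\theta$ and $a:=U'(\theta)$ solve \eqref{eq:tangent}.
\end{theorem}

The two ends of the range of $R$ are the limits of $U(t)/t$ at $0$ and $1$. They are the sums of R\'enyi entropy rates of orders $1$ and $0$ that appear in the hypotheses of \cite[Theorems 6 and 8]{YH}.

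\begin{proof}
Let $f(t):=\frac{tR-U(t)}{1-t}$, so that
\begin{equation}\label{eq:fprime}
(1-t)^2f'(t)=R-U(t)-(1-t)U'(t).
\end{equation}
We have $f(0)=0$, $f'(0)>0$, and $f(t)\to-\infty$ as $t\uparrow1$. Hence $f$ has a positive maximum on $[0,1)$ at some $\theta\in(0,1)$. The equation $f'(\theta)=0$ is \eqref{eq:tangent}, and it gives $f(\theta)=\theta a-U(\theta)$.

Take $\eta=0$ if $U=U^\downarrow$, and $\eta=\theta$ if $U=U^\uparrow$. Then $U_\eta\le U$ on $(0,1)$ with equality at $\theta$, trivially in the first case and by \eqref{eq:env} in the second. Thus $U_\eta'(\theta)=a$. The tangent of $U_\eta$ at $\theta$ takes the value $-f(\theta)<0=U_\eta(0)$ at $0$, so $U_\eta$ is not affine. Being convex and analytic, it is strictly convex.

Fix $\rho\in(\theta,1)$ and $s>0$. By strict convexity, the number $D$ of Theorem \ref{Th:fc} has a positive limit, so the last logarithm in \eqref{eq:fc} tends to $0$. Therefore
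\[
\limsup_{n\to\infty}-\frac1n\log\Pj(k,n)\le\frac{U_\eta((1+s)\rho)-(1+s)U_\eta(\rho)}s .
\]
As $s\downarrow0$, the right side tends to $\rho U_\eta'(\rho)-U_\eta(\rho)$. As $\rho\downarrow\theta$, this tends to $\theta a-U(\theta)$.
\end{proof}

\begin{corollary}\label{C:exact}
Under Assumption 2, let $U=U^\uparrow$ and $R_{cr}:=U(\frac12)+\frac12U'(\frac12)$. If $U'(0)<R\le R_{cr}$, then
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\Pj(k,n)=\max_{0\le s\le1/2}\frac{sR-U(s)}{1-s}.
\end{equation}
\end{corollary}

\begin{proof}
Since $U'(0)<R_{cr}$, the function $U$ is not affine, and so it is strictly convex on $[0,1)$. As $R_{cr}$ is the value at $1$ of its tangent at $\frac12$, we have $R_{cr}<\lim_{t\uparrow1}U(t)$. Hence Theorem \ref{Th:lc} applies. The right side of \eqref{eq:fprime} has derivative $-(1-t)U''(t)\le0$ and equals $R-R_{cr}\le0$ at $t=\frac12$. So $f$ is nonincreasing on $[\frac12,1)$, and the bounds of Theorems \ref{Th:ld} and \ref{Th:lc} agree.
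\end{proof}

\subsection{Moderate deviation bound}

Write $H:=H^{W_s}(M)$ and $C:=R-H^{W_c}(X|Z)$. We take $H>0$ and $C>0$, as is needed for the length $k$ below to be defined and positive. Put
\begin{equation}
V:=\frac CH\,V^{W_s}(M)+V^{W_c}(X|Z).
\end{equation}

\begin{theorem}\label{Th:md}
Suppose that Assumption 1 holds and that $H,C>0$. Let $0<\beta<\frac12$, $\Delta>0$ and $k=\frac CHn-\Delta n^{1-\beta}+O(1)$. Then
\begin{equation}
\lim_{n\to\infty}-\frac1{n^{1-2\beta}}\log\Pj(k,n)=\frac{\Delta^2H^2}{2V},
\end{equation}
where the right side means $+\infty$ if $V=0$.
\end{theorem}

\begin{proof}
Let $\epsilon:=n^{-\beta}$ and $r:=\frac{k-1}{n-1}=\frac CH-\Delta\epsilon+O(1/n)$. For fixed $u>0$, Taylor expansion of $h^{W_s}_0$ and $h^{W_c}_0$ at $0$ gives
\begin{equation}\label{eq:taylor}
U_0(u\epsilon)=u\epsilon R+\epsilon^2\big(\psi(u)+o(1)\big),\qquad
\psi(u):=\frac V2u^2-\Delta Hu .
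\end{equation}
The terms $\underline\delta_0$ and $\overline\delta_0$ are bounded near $0$, while $n\epsilon^2=n^{1-2\beta}\to\infty$. Hence \eqref{eq:fd1} with $s=u\epsilon$ gives
\[
\liminf_{n\to\infty}-\frac{\log\Pj(k,n)}{n\epsilon^2}\ge\sup_{u>0}\,[-\psi(u)]=\frac{\Delta^2H^2}{2V}.
\]
This settles the case $V=0$.

For $V>0$, let $u_0:=\Delta H/V$ be the minimizer of $\psi$, and fix $u>u_0$ and $s>0$. Apply Theorem \ref{Th:fc} with $\eta=0$, $\theta=u_0\epsilon$ and $\rho=u\epsilon$. By \eqref{eq:taylor}, we have $a=R+O(\epsilon^2)$ and $D=\epsilon^2(\psi(u)-\psi(u_0)+o(1))$. So $(n-1)D\to\infty$, and the last logarithm in \eqref{eq:fc} tends to $0$. Using \eqref{eq:taylor} once more, we obtain
\[
\limsup_{n\to\infty}-\frac{\log\Pj(k,n)}{n\epsilon^2}
\le\frac{\psi((1+s)u)-(1+s)\psi(u)}s=(1+s)\frac{Vu^2}2 .
\]
Letting $s\downarrow0$ and $u\downarrow u_0$ completes the proof.
\end{proof}

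\begin{thebibliography}{99}

\bibitem{YH} R. Yaguchi and M. Hayashi, ``Finite-length bounds for joint source-channel coding with Markovian source and additive channel noise to achieve large and moderate deviation bounds,'' arXiv:1701.03305, 2017.

\bibitem{HW} M. Hayashi and S. Watanabe, ``Finite-length analyses for source and channel coding on Markov chains,'' arXiv:1309.7528, 2013.

\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{Csis} I. Csisz\'ar, ``Joint source-channel error exponent,'' \emph{Probl. Control Inf. Theory}, vol. 9, 1980.

\bibitem{ZAC} Y. Zhong, F. Alajaji, and L. L. Campbell, ``Joint source-channel coding error exponent for discrete communication systems with Markovian memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 12, 2007.

\bibitem{TWH} V. Y. F. Tan, S. Watanabe, and M. Hayashi, ``Moderate deviations for joint source-channel coding of systems with Markovian memory,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.

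\bibitem{Wyn} A. D. Wyner, ``Recent results in the Shannon theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 1, 1974.

\bibitem{Gal2} R. G. Gallager, ``Source coding with side information and universal coding,'' MIT report LIDS-P-937, 1976.

\bibitem{Ari} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 1, 1996.

\bibitem{JW} S. Janson and L. Warnke, ``The lower tail: Poisson approximation revisited,'' arXiv:1406.1248, 2014.

\bibitem{Arim} S. Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 3, 1973.

\bibitem{BVE} R. Bruno, A. Vandenbroucque, and A. R. Esposito, ``Finite-sample binary hypothesis testing via R\'enyi divergences: Strong converse and local privacy,'' arXiv:2609.27617, 2026.

\bibitem{YCDPP} W. Yang, A. Collins, G. Durisi, Y. Polyanskiy, and H. V. Poor, ``Beta-beta bounds: Finite-blocklength analog of the golden formula,'' arXiv:1706.05972, 2017.

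\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\end{thebibliography}

\end{document}
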